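# Exact Worst-Case Rates for Fisher Best Entropy Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fisher best entropy estimate of a spectral density on the circle is the nonnegative periodic function of least Fisher information having the same Fourier coefficients up to order $n$. Noll's rate of convergence for this estimate requires a positive lower bound for the density. We determine the rate when no such bound is available. For every real $k\ge2$ and every $1\le p\le\infty$, the largest $L_p$ error over the nonnegative functions in the unit ball of $C^k$ has the exact order $n^{-\min(k,4)/2}$. Thus half of the smoothness is lost, and the method saturates at $n^{-2}$. The lower bounds are already attained by even, strictly positive densities, which depend on $n$.

*AMS subject classification:* 62M15, 41A25, 41A40
*Keywords and phrases:* Spectral density estimation, Fisher information, moment matching, saturation

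## 1 Introduction

Suppose the autocovariances of a stationary time series are known up to lag $n$. They are Fourier coefficients of its spectral density $f\ge0$, and a best entropy method reconstructs $f$ by minimizing a convex functional among the densities consistent with them. For the Fisher information this leads to the program

$$
(P_n)\qquad
\begin{array}{ll}
\text{minimize} & I(x)=\displaystyle\int_{\mathbb T}\frac{x'(t)^2}{x(t)}\,dt\\[2mm]
\text{subject to} & x\ge0,\quad x\text{ absolutely continuous on }\mathbb T,\\
&\hat x(j)=\hat f(j)\quad\text{for }|j|\le n,
\end{array}
$$

where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $0/0=0$. We denote its solution by $x_n$.

Borwein, Lewis and Noll [5] developed the duality theory of such programs, and computations are reported in [4]. These authors work on $[-\pi,\pi]$ without identifying the endpoints. If $f$ is even, as it is for every real time series, their unique solution is even, hence periodic, and the two formulations agree. For general $f$, our results concern the periodic program.

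Noll [12, Theorem 3.9(a)] obtained the rate

$$\|x_n-f\|_\infty=\mathcal O(n^{-k/2+1})\tag{1.1}$$

for the program on the interval, assuming that $f$ is periodic, of class $C^k$ with $k\ge3$, strictly positive, and that $f'(\pm\pi)=0$. His argument approximates $(\log f)''$ by polynomials, and the constant depends on $\min f$. The classical rates for the Boltzmann–Shannon entropy [1, 3] also rest on approximating $\log f$. Related programs occur in density functional theory, where the Fisher information is, up to a factor, the kinetic energy of one particle. For these, convergence is proved in [7, 9], and [7] gives rates for ground state energies. We know of no earlier sharp rate for $(P_n)$ over smooth densities which may vanish.

Spectral densities with zeros arise from differencing a time series, and very small values arise from filtering it. We therefore ask how far (1.1) can be improved if its constant may depend on smoothness alone. For real $k\ge2$, let $\mathcal F_k$ consist of the functions $f\in C^{\lfloor k\rfloor}(\mathbb T)$ with $f\ge0$, $f\not\equiv0$, and $|f^{(j)}|\le1$ for $0\le j\le\lfloor k\rfloor$. If $k$ is not an integer, we also require $f^{(\lfloor k\rfloor)}$ to be Hölder continuous with exponent $k-\lfloor k\rfloor$ and constant $1$. We prove that

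$$\sup_{f\in\mathcal F_k}\|x_n-f\|_p\asymp n^{-\min(k,4)/2}\qquad(1\le p\le\infty,\ n\to\infty)\tag{1.2}$$

(Theorem 4.4). For $k=3,4,5$, the exponents $\frac12,1,\frac32$ in (1.1) become $\frac32,2,2$, and positivity is no longer needed. For $k>6$, no estimate (1.1) holds uniformly over the positive members of $\mathcal F_k$.

The lower bound has two sources. First, an oscillation of height $n^{-k}$ on an arc where $f$ is small can cause an error of order $n^{-k/2}$ on distant arcs where $f$ is of order one (Theorem 4.1). Secondly, for every $f\in\mathcal F_3$,

$$f(t_0)=0<f''(t_0)\quad\Longrightarrow\quad x_n(t_0)\asymp n^{-2}\tag{1.3}$$

(Theorem 4.2). Even for $f(t)=\sin^2(t/2)$, the first extrapolated autocovariance is wrong by an amount of order $n^{-2}$.

Most of the work goes into the upper bound. The error has only frequencies above $n$, while the dual solution has degree at most $n$. Consequently their orthogonality survives multiplication by an analytic weight. We construct a weight with positive real part which is large at the point where the error is to be estimated and small at the deep minima of $f$.

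Section 2 contains the dual equation and the orthogonality relation. We prove the upper bound in Section 3 and the lower bounds in Section 4.

## 2 Duality

Let $\mathcal T_n$ be the trigonometric polynomials of degree at most $n$, where $n\ge1$. Integrals without limits are over $\mathbb T$, except that convolutions are over $\mathbb R$. The following is the periodic form of a result in [5].

**Theorem 2.1** *For $f\in\mathcal F_2$, program $(P_n)$ has a unique solution $x=x_n$. It is smooth and strictly positive, and $v=x'/(2x)$ satisfies*

$$V:=v'+v^2\in\mathcal T_n.\tag{2.1}$$

**Proof.** Writing $x=y^2$, we have to minimize $4\int y'^2$ over real $y\in H^1(\mathbb T)$ with $y^2-f\perp\mathcal T_n$. Glaeser's inequality $f'^2\le2f\|f''\|_\infty$ (see [10]) shows that $\sqrt f$ is feasible. A minimizer exists by weak compactness, and we may take $y\ge0$. Since $y\ne0$ on some interval, the derivatives of the constraints are linearly independent. The multiplier rule gives $y''=Vy$ with $V\in\mathcal T_n$. A zero of $y$ would be a double zero and force $y\equiv0$. This proves positivity and (2.1).

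For two solutions $x,x_*$, integration by parts gives

$$0=\int(x-x_*)(V-V_*)=-\int(x+x_*)(v-v_*)^2.$$

They are therefore proportional, and they have the same integral. □

### Notation

We compare $x$ with a smooth function $F>0$, to be chosen later, and put

$$h=x-f,\qquad w=\frac{F'}{2F},\qquad W=w'+w^2,$$
$$z=v-w,\qquad q=2wf-f',\qquad e=(x+f)z^2.$$

Let $\tilde u$ denote the conjugate function of $u$. Then $H=h+i\tilde h$ is of class $C^1$, and its spectrum lies in $[n+1,\infty)$. We call a periodic function *analytic* if its spectrum lies in $[0,\infty)$.

**Lemma 2.2** *We have*

$$h'=2wh+2xz+q,\qquad V-W=z'+2wz+z^2.\tag{2.2}$$

*If $g=\alpha+i\beta$ is smooth and analytic, with $\alpha,\beta$ real, then*

$$\int\alpha e=\operatorname{Re}\int gHW-\int\alpha'hz-\int\alpha qz-\int\beta\tilde h\,(V-W).\tag{2.3}$$

**Proof.** The formulae (2.2) follow from the definitions and imply $h(V-W)=(hz)'-e-qz$. As in Bedrosian's product theorem [2], the location of the spectra gives $\int gHV=0$. Write $V=W+(V-W)$, take real parts, and integrate by parts. □

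The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. For a kernel $\Phi$ on $\mathbb R$, let $\Phi_n(s)=n\Phi(ns)$.

A positive periodic function $B$ is called *temperate* if

$$B(s)\le C(1+n|s-t|)^CB(t)\qquad(s,t\in\mathbb R).$$

Sums, products and real powers of temperate functions are temperate. We write

$$u\prec B\qquad\text{if}\qquad n\int_{t-1/n}^{t+1/n}|u|\le CB(t)\quad\text{for all }t.$$

Suppose $u\prec B$, the functions $B,B_1$ are temperate, and $\Phi$ is bounded and rapidly decreasing. Dividing the line into intervals of length $1/n$ shows that

$$|\Phi_n|*|u|\le CB,\qquad\int B_1|u|\le C\int B_1B.\tag{2.4}$$

**Lemma 2.3** *Let $B$ be temperate and $u\perp\mathcal T_n$.*

(a) *If $f\le CB$, then $x\prec B$.*

(b) *If $u\in C^1$, then $u=n^{-1}\Phi_n*u'$ for a fixed bounded, rapidly decreasing $\Phi$. In particular, $u'\prec B$ implies $|u|\le CB/n$.*

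(c) *If $|u|^2\prec B$, then $|\tilde u|^2\prec B$.*

**Proof.** For (a), take a Schwartz function $\Psi\ge0$ with $\Psi\ge1$ on $[-1,1]$ and Fourier transform supported in $[-1,1]$. Then $\Psi_n*x=\Psi_n*f\le CB$.

Let $\omega\in C_c^\infty(-1,1)$ equal $1$ near $0$. For (b), take $\Phi$ with Fourier transform $(1-\omega(\xi))/(i\xi)$. This is the Heaviside function minus the primitive of a Schwartz function of integral one.

For (c), we obtain $\tilde u$ from $u$ by the multiplier $-i\operatorname{sgn}(\xi)(1-\omega(\xi/n))$. It is bounded on $L_2(\mathbb R)$, and its kernel has the form $L_n$, with $L$ rapidly decreasing on $|s|\ge1$. Apply the $L_2$ bound to the restriction of $u$ to $[t-2/n,t+2/n]$. For the remainder use (2.4) and $u\prec\sqrt B$. □

## 3 Convergence Rates

Until Theorem 3.7 we assume $2\le k\le4$ and $f\in\mathcal F_k$. Constants depend only on $k$ unless a subscript indicates otherwise. Put $\kappa=\min(k,3)$. Fix an even smooth $\varphi\ge0$, supported in $[-1,1]$ and of integral one, and define

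$$F=n^{-k}+\varphi_n*f,\qquad\rho^{-2}=F^{-2/k}+\frac{|F''|}{F},\qquad\lambda=n\rho,$$
$$S=n^2F\lambda^{-2\kappa},\qquad S_*=n^2F\lambda^{-4}.$$

Here $\rho$ is a length over which $F$ changes by a bounded factor. The functions $S,S_*$ measure how much error is generated near a point.

**Lemma 3.1** *The functions $F$ and $\lambda$ are temperate, and*

(a) $f\le CF$, $\ \lambda\ge c$, $\ \rho\ge c\sqrt F$, $\ S\le CS_*$;

(b) $|w|\le Cn\lambda^{-1}$, $\ |W|\le Cn^2\lambda^{-2}$, $\ |W'|\le Cn^3\lambda^{-\kappa}$;

(c) $|F-f|\le CF\lambda^{-2}$, $\ q^2\le CfS$.

**Proof.** If $u$ is $f$ or $F$, its Taylor polynomial $p_u$ of degree $\lfloor\kappa\rfloor$ at $t$ satisfies

$$|u^{(j)}(t+s)-p_u^{(j)}(s)|\le2|s|^{k-j},\qquad0\le j\le\lfloor\kappa\rfloor.\tag{3.1}$$

Since $f\ge0$, we get $\int_{\mathbb R}|p_f|\varphi_n\le2F(t)$. Equivalence of norms on cubic polynomials gives $|f^{(j)}(t)|\le Cn^jF(t)$ for these $j$. Hence

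$$f(t+s)+n^{-2}|f''(t+s)|\le CF(t)(1+n|s|)^4.\tag{3.2}$$

Thus $F$ is temperate, $f\le CF$, and $|F''|\le Cn^2F$. Together with $n^{-k}\le F\le2$ and $|F''|\le1$, this gives (a).

On $|s|\le\rho(t)$, both $|s|^k$ and the even part of $p_F$ are $\mathcal O(F(t))$. By positivity of $F$, the odd part is bounded below by $-CF(t)$. Being odd, it is also bounded above by $CF(t)$. Therefore

$$|F^{(j)}|\le CF\rho^{-j},\qquad j\le\lfloor\kappa\rfloor.\tag{3.3}$$

By (3.1) and (3.3), $\rho(t+s)\ge c\rho(t)$ for $|s|\le c\rho(t)$. So $\rho(t)\le C(\rho(t+s)+|s|)$ for all $s$, and $\lambda$ is temperate.

Notice that $n^{-k}\le F\lambda^{-k}$. If $k<3$, then $|F'''|=|(\varphi_n)'*f''|\le Cn^{3-k}$. In all cases, therefore, $|F'''|\le Cn^3F\lambda^{-\kappa}$. This and (3.3) prove (b).

Since $\varphi$ is even, (3.1) gives $|(F-f)^{(j)}|\le Cn^{j-k}$ for $2\le j\le\lfloor\kappa\rfloor$, and then

$$|(F-f)^{(j)}|\le C\big(n^{-2}|F^{(j+2)}|+n^{j-k}\big),\qquad j=0,1.$$

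Thus $|F-f|\le CF\lambda^{-2}$. Also $q=(F-f)'-2w(F-f)$ satisfies $|q|\le CnF\lambda^{-\kappa}$, which proves (c) where $f\ge F/2$.

At any other point $\lambda\le C$, so $S\ge cn^2F$. By (3.2), we have $0\le f(t)+f'(t)s+Cn^2F(t)s^2$ for $|s|\le1/n$. If $f(t)>0$, the choice $s=\pm n^{-1}\sqrt{f/F}$ gives $f'^2\le Cn^2fF$. The same inequality holds at zeros of $f$. As $|w|\le Cn$, we again obtain $q^2\le CfS$. □

We next locate the points where $S_*$ is larger than $Cn^{2-k}$. The dichotomy in the proof is that of Fefferman and Phong [8]. For an interval $A$, we write $2A$ for the concentric interval of twice the length.

**Lemma 3.2** *There are finitely many intervals $A_j=\{|t-t_j|\le c_0\ell_j\}$ in $\mathbb T$, called wells, with $1/n\le\ell_j\le1$ and with the $2A_j$ disjoint, such that the following hold with $\sigma_j=\ell_j^{k-2}$.*

(a) *Outside the wells, $S_*\le Cn^{2-k}$.*

(b) *On $A_j$ we have $F\ge F(t_j)$, $\ F\asymp\sigma_j\rho^2$, $\ S_*\asymp\sigma_j\lambda^{-2}$, and $\lambda\ge c(1+n|t-t_j|)$.*

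(c) $\int_{A_j}S_*\le C\sigma_j/n$ *and* $\int S_*\le Cn^{2-\kappa}$.

**Proof.** Wherever $|F''|\le CF^{1-2/k}$, we have $F\le C\rho^k$ and so $S_*\le Cn^{2-k}\lambda^{k-4}\le Cn^{2-k}$. For $k=2$ this holds everywhere, and no wells are needed.

For $k>2$, put $\ell=\max(F^{1/k},|F''|^{1/(k-2)})\ge1/n$. If $k\ge3$, the proof of (3.3), applied on $|s|\le\ell(t)$, gives $|F'''|\le C\ell^{k-3}$. By (3.1), we may therefore choose $0<c_0<1/4$ such that

$$|F''(t+s)-F''(t)|\le\tfrac12\ell(t)^{k-2}\qquad\text{for }|s|\le2c_0\ell(t).\tag{3.4}$$

Let the $t_j$ be the points where $F'=0$ and $F''=\ell^{k-2}$, and put $\ell_j=\ell(t_j)$. The $2A_j$ are disjoint, since an interval on which $F''>0$ contains at most one critical point. On $A_j$ we have $F''\asymp\sigma_j$ and

$$F\asymp F(t_j)+\sigma_j(t-t_j)^2\le C\ell_j^k.$$

This gives (b).

Suppose $F(t)\le\epsilon\ell^k$, where $\ell=\ell(t)$ and $\epsilon$ is a small constant. Then $|F''(t)|=\ell^{k-2}$. If $F''(t)$ were negative, (3.4) would give $F(t+c_0\ell)+F(t-c_0\ell)<0$. So it is positive, and the minimizer $t^*$ of $F$ on $[t-c_0\ell,t+c_0\ell]$ satisfies $\frac14\ell^{k-2}(t-t^*)^2\le\epsilon\ell^k$. For small $\epsilon$, it follows that $t^*$ is one of the $t_j$, with $\ell_j\asymp\ell$ and $t\in A_j$. Outside the wells we thus have $\ell^k\le CF$, which proves (a).

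Finally, (c) follows from (a), (b), $\sum\ell_j\le C$ and $\sigma_j\le C\ell_jn^{3-\kappa}$. □

With $\Omega(s)=(1+|s|)^{-4}$, define

$$E=\Omega_n*e+S,\qquad\eta=n^{-1}\sqrt{E/F}.$$

Both functions are temperate, $e\prec E$, and $\eta\ge\lambda^{-\kappa}$. Let $H_1$ and $H_2$ be the primitives of mean zero of $H$ and $(H')^2$. Both are orthogonal to $\mathcal T_n$.

**Lemma 3.3** *We have $|h|+n|H_1|\le CF\eta$, and*

$$|H'|^2\prec(1+\eta)FE,\qquad n^2|H|^2+n|H_2|\le C(1+\eta)FE.$$

**Proof.** Lemma 2.3(a) gives $x\prec F$. Hence $h\prec F$ and, by the Cauchy–Schwarz inequality, $xz\prec\sqrt{FE}$. If $h\prec B$ with $B$ temperate, then (2.2) and Lemma 3.1 give $h'\prec nB/\lambda+\sqrt{FE}$, and so

$$|h|\le C(B/\lambda+F\eta).$$

Three applications, starting with $B=F$, yield $|h|\le CF(\lambda^{-3}+\eta)\le CF\eta$. Lemma 2.3(c) now gives $H\prec F\eta$, and Lemma 2.3(b) bounds $H_1$.

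It follows also that $x\le C(1+\eta)F$. As $x^2z^2\le xe$, formula (2.2) gives $h'^2\prec(1+\eta)FE$. The remaining assertions follow from Lemma 2.3(c) and (b). □

Since $F\eta=n^{-1}\sqrt{FE}$, our task is to show that $FE\le Cn^{2-k}$. The following weighted estimate is the main tool.

**Proposition 3.4** *There is $\epsilon\in(0,1)$, depending only on $k$, with the following property. Let $g=\alpha+i\beta$ be smooth and analytic, with $\alpha>0$, and suppose that*

$$|g'|\le\epsilon n\alpha\ \text{ on }\mathbb T,\qquad(\lambda^{-1}+\eta)|g|\le\epsilon\alpha\ \text{ on }\operatorname{supp}\beta.\tag{3.5}$$

*Then*

$$\int\alpha E\le C\int\mathcal R,\qquad\text{where}\quad\mathcal R=\frac{|g|^2S+n^{-2}|g'|^2S_*}{\alpha}.\tag{3.6}$$

**Proof.** Extend $g$ to the upper half-plane by its Poisson integral. The inequality $|g'|\le n\alpha$ persists there, so $\frac13\le\alpha(t+i/n)/\alpha(t)\le3$. Harnack's inequality on the line at height $1/n$ then gives

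$$\alpha(s)\le9(1+n|s-t|)^2\alpha(t).$$

In particular, $\alpha$ is temperate and $\Omega_n*\alpha\le C\alpha$. Put

$$e^*=e+E+\frac{|H'|^2}{(1+\eta)F}.$$

Then $e^*\prec E$, and therefore

$$\int\alpha e^*\le C\int\alpha E\le C\int\alpha e+C\int\mathcal R.\tag{3.7}$$

We estimate the four terms on the right of (2.3). By Lemmas 3.1 and 3.3,

$$\Big|\int gHW\Big|+\int\alpha|qz|\le\int|(gW)'H_1|+C\int\alpha\sqrt{Se}\le C\int\sqrt{\mathcal R\,\alpha e^*}.$$

Next, $h^2\le CF\eta^2(x+f)$. This is clear where $f\ge F/2$. Elsewhere $\lambda\le C$, so $\eta\ge c$, and we use $h^2\le|h|(x+f)$. Consequently $|hz|\le Ce^*/n$, and

$$\int|\alpha'hz|\le C\epsilon\int\alpha e^*.$$

In the last term of (2.3) we integrate $\beta\tilde hz'$ by parts. In the resulting term $\beta\tilde h'z$ we substitute

$$2Fz=h'-2wh-2(x-F)z-q.$$

Since $2h'\tilde h'=\operatorname{Im}H_2'$, a second integration by parts gives

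$$
\begin{aligned}
\int\beta\tilde h(V-W)={}&\int(2w\beta-\beta')\Big(\tilde hz-\frac{\operatorname{Im}H_2}{4F}\Big)\\
&+\int\beta\Big(\tilde hz^2+\tilde h'\,\frac{wh+(x-F)z}{F}\Big)+\int\frac{\beta\tilde h'q}{2F}.
\end{aligned}\tag{3.8}
$$

On $\operatorname{supp}\beta$ we have $\lambda^{-1}+\eta\le\epsilon$, so $f\ge F/2$ if $\epsilon$ is small. On this set, therefore,

$$Fz^2+\frac{|H'|^2+n^2|H|^2+n|H_2|}{F}\le Ce^*,\qquad|H|+|x-F|\le CF(\lambda^{-1}+\eta),$$

and $|2w\beta-\beta'|\le C\epsilon n\alpha$. The three integrands in (3.8) are thus bounded by $C\epsilon\alpha e^*$, by $C|g|(\lambda^{-1}+\eta)e^*\le C\epsilon\alpha e^*$, and by $C|g|\sqrt{Se^*}$, respectively.

For $X=\int\alpha e^*$, these estimates and (3.7) give

$$X\le C\epsilon X+C\Big(X\int\mathcal R\Big)^{1/2}+C\int\mathcal R,$$

with $C$ independent of $\epsilon$. A small $\epsilon$ yields (3.6). □

Taking $g=1$ and using that $E$ is temperate, we obtain the preliminary bounds

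$$\int E\le Cn^{2-\kappa},\qquad E\le Cn^{3-\kappa}.\tag{3.9}$$

To improve them we prescribe the argument of the weight, as is done in the work of Helson and Szegő [11]. For smooth real periodic $\theta$ with $|\theta|<\pi/2$, the function

$$g_\theta=\exp\{-\tilde\theta+i\theta\}$$

is analytic and has positive real part. If $\theta$ has mean zero, $g_\theta$ has mean one. The formula

$$\tilde\theta'(t)=\frac1{4\pi}\int_0^\pi\frac{2\theta(t)-\theta(t+s)-\theta(t-s)}{\sin^2(s/2)}\,ds$$

shows that

$$|g_\theta'(t)|\le\frac C\delta|g_\theta(t)|\qquad\text{if }\ \delta|\theta'|+\delta^2|\theta''|\le C\ \text{ on }[t-\delta/2,t+\delta/2].\tag{3.10}$$

**Lemma 3.5** *Let $0<4a\le r\le1$. There is a smooth odd periodic function $\theta_r$ with $|\theta_r|<\pi/2$, supported in $a\le|s|\le r$ modulo $2\pi$, such that $P_r=g_{\theta_r}$ has the following properties for $|s|\le\pi$, where $\delta=|s|+a$.*

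(a) $\delta|\theta_r'|+\delta^2|\theta_r''|\le C$ *and* $\cos\theta_r\ge(a/\delta)^{1/2}$.

(b) $|P_r|\asymp1+r/\delta$ *and* $\operatorname{Re}P_r\ge c$.

(c) $c\le P_r\le1$ *for* $|s|\ge r$.

**Proof.** Fix a smooth $\omega$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $a\le s\le r$, put

$$\theta_r(s)=\frac\pi2\,\omega(s/a)\big(1-\omega(2s/r)\big)\big(1-\sqrt{a/s}\big)(1-s/r).$$

The derivative bounds are immediate. Since $\cos\theta\ge1-2|\theta|/\pi$, we have $\cos\theta_r\ge\max(\sqrt{a/|s|},|s|/r)$ on the support. This proves (a).

Up to a bounded error, $\tilde\theta_r(s)$ is the principal value of $\pi^{-1}\int_{-r}^r\theta_r(u)(s-u)^{-1}du$. By (a), the part $|u|\le2\delta$ is bounded. In the remaining part we may replace $(s-u)^{-1}$ by $-u^{-1}$ at bounded cost. As $\int_a^r(\sqrt{a/u}+u/r)\,du/u\le3$, we find

$$-\tilde\theta_r(s)=\log^+(r/\delta)+\mathcal O(1).$$

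Together with the bound for the cosine, this proves (b). For $r\le s\le\pi$,

$$\tilde\theta_r(s)=\frac1{2\pi}\int_0^r\theta_r(u)\Big(\cot\frac{s-u}2-\cot\frac{s+u}2\Big)du\ge0.$$

Since $\tilde\theta_r$ is even, (c) follows. □

**Proposition 3.6** *We have $FE\le Cn^{2-k}$ on $\mathbb T$.*

**Proof.** Number the wells by $j\ge1$. Fix a point $t_0$, let $m=F(t_0)$, and put

$$R=c_1m\quad\text{if }k\le3,\qquad R=c_1\sqrt m\quad\text{if }k>3.$$

Lemma 3.1 gives $|(\sqrt F)'|\le C$. We can therefore choose $c_1$ so that $R\le1/4$ and $F\asymp m$ on $|t-t_0|\le4R$.

We shall fix two large constants, first $\Lambda$ and then $K$. Constants without subscripts are independent of both. Put $a=K/n$. If $R<4a$, the bound $mE(t_0)\le C_Kn^{2-k}$ follows from (3.9). So assume $R\ge4a$.

*Step 1: the weight.* Let $r_0=R$, let $r_j=\min(c_0\ell_j/2,R)$ for $j\ge1$, and put $J_j=\{|t-t_j|\le r_j\}$. Call a well *heavy* if $\int_{A_j}E>\Lambda\sigma_j/n$. For $k>3$, let $\mathcal L$ index the wells which are not heavy and satisfy

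$$r_j\ge4a,\qquad\operatorname{dist}(t_j,t_0)>4R.$$

For $k\le3$, let $\mathcal L$ be empty. Define

$$Q(t)=\prod_{j\in\mathcal L}P_{r_j}(t-t_j)^{-1},\qquad g(t)=P_R(t-t_0)\,Q(t).$$

The intervals $2J_j$, $j\in\mathcal L\cup\{0\}$, are disjoint. Hence $Q$ and $g=\alpha+i\beta$ are both of the form $g_\theta$, with $|\theta|<\pi/2$ and $\theta$ of mean zero. In particular, $\operatorname{Re}Q>0$ and $\int\operatorname{Re}Q=2\pi$.

The argument of $Q$ vanishes on $2J_0$. By (3.10) and Lemma 3.5(c),

$$Q\asymp\gamma_0:=Q(t_0)\ge1\qquad\text{on }J_0.$$

Likewise, for each well $A_j$, the product of the factors of $Q$ with index different from $j$ has argument zero on $2A_j$. It is therefore comparable to a constant $\gamma_j>0$ on $A_j$. On $A_j\setminus J_j$, the function $Q$ itself is real and comparable to $\gamma_j$. Thus

$$\sum_{j\ge1}\gamma_j\ell_j\le C\int\operatorname{Re}Q\le C.\tag{3.11}$$

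*Step 2: verification of (3.5).* On $J_j$, $j\in\mathcal L\cup\{0\}$, write $s=t-t_j$ and $\delta=|s|+a$. Then

$$|g|\le(\delta/a)^{1/2}\alpha,\qquad|g'|\le C|g|/\delta.\tag{3.12}$$

Let $Y$ be the complement of these intervals. On $Y$ we have $g=\alpha$, and (3.10) applies with $\delta=a$. So $|g'|\le Cn\alpha/K$ everywhere.

On $J_0$ we have $\lambda\ge cn\sqrt m\ge cnR$, while (3.9) gives $\eta^2\le Cn^{1-\kappa}/m\le C/(nR)$. Hence

$$(\lambda^{-1}+\eta)|g|\le C(nR)^{-1/2}(R/a)^{1/2}\alpha=CK^{-1/2}\alpha.$$

On $J_j$ with $j\in\mathcal L$, we have $E\le Cn\int_{A_j}E\le C\Lambda\sigma_j$. Lemma 3.2(b) gives $\eta\le C\sqrt\Lambda/\lambda$. On the support of $\beta$ in this interval, $\lambda\ge cn\delta$, and so

$$(\lambda^{-1}+\eta)|g|\le C\sqrt\Lambda\,K^{-1}\alpha.$$

For each $\Lambda$, therefore, (3.5) holds if $K$ is large enough.

*Step 3: the integral of $\mathcal R$ over $J_0$.* Put $M=n^2m\ge c(nR)^2$. On $J_0$ we have $S\le CM^{1-\kappa}$, $S_*\le C/M$ and $|g|\asymp\gamma_0R/\delta$. By (3.12),

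$$\int_{J_0}\mathcal R\le C\gamma_0\frac RM\Big((nR)^{1/2}M^{2-\kappa}+1\Big)\le C\gamma_0\frac Rm\,n^{2-k}.\tag{3.13}$$

Indeed, the bracket is at most $Cn^{1/2}$ if $k\le3$, and at most $C$ if $k>3$. In either case it is at most $Cn^{4-k}$.

*Step 4: the rest of the integral.* On $Y$ we have $\mathcal R\le CQS_*$. If $k\le3$, then $Q=1$, and Lemma 3.2(c) gives

$$\int_{\mathbb T\setminus J_0}\mathcal R\le Cn^{2-k}\le C\frac Rm\,n^{2-k}.\tag{3.14}$$

Now let $k>3$. By Lemma 3.2(a), the part of $Y$ outside the wells contributes at most $Cn^{2-k}$. On a heavy well, $\alpha\ge c\gamma_j$ by Lemma 3.5(b), and so

$$\int_{A_j\setminus J_0}\mathcal R\le\frac{C\gamma_j\sigma_j}{n}\le\frac C\Lambda\int_{A_j}\alpha E.$$

For every other well we claim that

$$\int_{A_j\setminus J_0}\mathcal R\le C_K\frac{\gamma_j\sigma_j}{n^2r_j}.\tag{3.15}$$

If $r_j<4a$, this follows from Lemma 3.2(c). If $\operatorname{dist}(t_j,t_0)\le4R$, then $F\ge F(t_j)\ge cm$ on $A_j$. Hence $\lambda\ge cn(R+|t-t_j|)$ there, and we integrate $S_*\le C\sigma_j\lambda^{-2}$.

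In the remaining case, $j\in\mathcal L$. The bound for $A_j\setminus(J_j\cup J_0)$ follows from $S_*\le C\sigma_j(ns)^{-2}$. On $J_j$ we have $|g|\asymp\gamma_j\delta/r_j$ and, as $\kappa=3$, also $S\asymp\sigma_j\lambda^{-4}$. Thus (3.12) gives

$$\int_{J_j}\mathcal R\le C\gamma_j\sigma_j\int_{\mathbb R}\frac{\delta}{r_j}\Big(\frac\delta a\Big)^{1/2}\frac{ds}{(1+n|s|)^4}\le C_K\frac{\gamma_j\sigma_j}{n^2r_j}.$$

This proves (3.15).

Since $r_j\ge c\ell_jR$, $\ell_j\ge1/n$ and $k\le4$, we have $\sigma_j/(n^2r_j)\le C\ell_jn^{2-k}/R$. Summing with (3.11), and using $1/R\asymp R/m$, we find

$$\int_{\mathbb T\setminus J_0}\mathcal R\le C_K\frac Rm\,n^{2-k}+\frac C\Lambda\int\alpha E.\tag{3.16}$$

*Step 5: conclusion.* Insert (3.13), together with (3.14) or (3.16), into (3.6). Choose $\Lambda$ so that the last term of (3.16) is absorbed, and then choose $K$ as in Step 2. As $\gamma_0\ge1$, we obtain

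$$\int\alpha E\le C_K\gamma_0\frac Rm\,n^{2-k}.$$

On $|t-t_0|\le1/n$ we have $\alpha\ge c\gamma_0R/a$ and $E\ge cE(t_0)$. So the left side is at least $c\gamma_0RE(t_0)/K$. This gives $mE(t_0)\le C_Kn^{2-k}$, and $K$ depends only on $k$. □

**Theorem 3.7** *For every real $k\ge2$ there is $C_k$ such that*

$$\|x_n-f\|_\infty\le C_kn^{-\min(k,4)/2}\qquad(f\in\mathcal F_k,\ n\ge1).$$

**Proof.** For $k\le4$, combine $|h|\le Cn^{-1}\sqrt{FE}$ with Proposition 3.6. For $k>4$, use $\mathcal F_k\subset\mathcal F_4$. □

## 4 Lower Bounds

We first show that error produced where the density is small is carried to, and amplified in, the region where it is large.

**Theorem 4.1** *Let $k\ge2$. There are a smooth function $f_0\ge0$, positive on $(\pi/2,3\pi/2)$, and, for all large $n$, even and strictly positive $f_n\in\mathcal F_k$ with $\|f_n-f_0\|_\infty\le2n^{-k}$, such that the solutions $x_n$ of $(P_n)$ for $f_n$ satisfy*

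$$\liminf_{n\to\infty}\ n^{k/2}\int_J|x_n-f_n|>0$$

*for every compact interval $J\subset(\pi/2,3\pi/2)$ of positive length.*

**Proof.** Let $f_0=c\exp\{1/\cos t\}$ where $\cos t<0$, and $f_0=0$ elsewhere, with $c$ so small that $2f_0\in\mathcal F_k$. In this proof we use the notation of Section 2 with

$$F=f_0+n^{-k},\qquad G=\exp\Big\{\tfrac12\big(\log F+i\,\widetilde{\log F}\big)\Big\}.$$

Thus $G$ is Szegő's outer function: $G$ and $1/G$ are analytic, and $|G|^2=F$.

We have $|f_0^{(j)}|\le C_{j,\epsilon}f_0^{1-\epsilon}$ for $0<\epsilon<1$. Hence each derivative of $\log F$, and so each derivative of its conjugate, is $\mathcal O(n^\epsilon)$ for every $\epsilon>0$. In particular,

$$|(G^{\pm1})^{(j)}|\le C_jn^{1/2}|G^{\pm1}|,\qquad|w|+|W^{(j)}|\le C_jn^{1/2}.\tag{4.1}$$

For each of $W$, $W\overline G$ and $1/G$, the moduli of the Fourier coefficients with $|j|>n$ therefore have a sum which is $\mathcal O(n^{-M})$ for every $M$. We call such quantities *negligible*. Moreover, $F$ is temperate: use (4.1) if $|s-t|\le n^{-1/2}$, and $n^{-k}\le F\le2$ otherwise.

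Fix an even smooth periodic $\chi\not\equiv0$ with $0\le\chi\le1$, supported where $\cos t>0$. Put $N=n+1$ and

$$\phi=\tau n^{-k/2}\chi\operatorname{Re}\big(G\exp\{iNt\}\big),\qquad f=f_n=F+\phi.$$

Here $\tau\in(0,1/2)$ will be a small constant. The constants $C$ below do not depend on $\tau$, and $n$ is large in terms of $\tau$. Since $|G|=n^{-k/2}$ on the support of $\chi$, we have $|\phi|\le\tau n^{-k}$ and $|\phi^{(j)}|\le C_j\tau n^{j-k}$ for every $j$. Thus $f\ge F/2$, and $f\in\mathcal F_k$ for small $\tau$. Also $G(-t)=\overline{G(t)}$, so $f$ is even.

As $w=0$ on the support of $\phi$, we have $q=-\phi'$ and $|q|\le C\tau n^{1-k/2}\sqrt F$. Formula (2.3) with $g=1$ reads $\int e=\int hW-\int qz$. Its first term is negligible, because $h\perp\mathcal T_n$ and $\|h\|_1\le C$. Hence

$$\int Fz^2\le2\int e\le C\tau^2n^{2-k}.\tag{4.2}$$

By Lemma 2.3, $nh=\Phi_n*(2wh+q+2xz)$, and

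$$|\Phi_n*(xz)|^2\le(|\Phi_n|*x)(|\Phi_n|*e)\le CF\,(|\Phi_n|*e).$$

Convolution with $\Phi_n$ is uniformly bounded on $L_2(dt/F)$, since $F$ is temperate. The term $wh$ can therefore be absorbed by (4.1), and we obtain

$$\|h/\sqrt F\|_2+\|(x-F)/\sqrt F\|_2\le C\tau n^{-k/2}.\tag{4.3}$$

Consequently the functions

$$\Theta_n=n^{k/2}\,h\,G^{-1}\exp\{-iNt\}$$

are bounded in $L_2$. For fixed $j<0$, the coefficient $\hat\Theta_n(j)$ is negligible: the terms of $1/G$ of degrees $0,\dots,n$ contribute nothing, since $h\perp\mathcal T_n$. Every weak limit point of $(\Theta_n)$ thus belongs to the Hardy space $H^2$.

We show that no limit point is zero. The spectrum of $\psi=\overline G\exp\{-iNt\}$ lies in $(-\infty,-N]$, so $\int V\psi=0$. As $\int W\psi$ is negligible, so is

$$\int(V-W)\psi=\int z(2w\psi-\psi')+\int z^2\psi.$$

Here $\psi'=(-iN+\mathcal O(n^{1/2}))\psi$ and $|\psi|=\sqrt F\le n^{k/2}F$. Therefore (4.2) gives

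$$\Big|\int z\psi\Big|\le\big(C\tau^2+o(1)\big)n^{1-k/2}.$$

The function $u=(x-F)/F$ satisfies $u'=2z+2zu$. By (4.2) and (4.3), we have $\int|zu\psi|\le C\tau^2n^{1-k/2}$ and $\int|u\psi|\le C\tau n^{-k/2}$. Integrating $u'\psi$ by parts, we find

$$\Big|\int u\psi\Big|\le\big(C\tau^2+o(1)\big)n^{-k/2}.$$

On the other hand, $x-F=h+\phi$ gives

$$n^{k/2}u\psi=\Theta_n+\frac\tau2\chi\Big(1+\frac{\overline G}{G}\exp\{-2iNt\}\Big).$$

The integral of the oscillating term tends to zero by (4.1). Thus

$$\Big|\int\Theta_n+\frac\tau2\int\chi\Big|\le C\tau^2+o(1).$$

Fix $\tau$ so small that $C\tau<\frac12\int\chi$. Then every weak limit point has nonzero integral.

If the assertion failed for some $J$, one of these limit points would vanish on $J$, where $|G|$ is bounded below. But a nonzero function in $H^2$ cannot vanish on a set of positive measure [13, Theorem 17.18]. □

For saturation we need the following consequence of Videnskii's inequality (see [6, Section 5.1]). For $0<b<\pi$ there is $C_b$ such that

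$$\max_{|t|\le b/2}|U'(t)|\le C_b\,n\max_{|t|\le b}|U(t)|\qquad(U\in\mathcal T_n).\tag{4.4}$$

**Theorem 4.2** *Let $f\in\mathcal F_3$ and $f(t_0)=0<f''(t_0)$. Then $x_n(t_0)\asymp n^{-2}$ as $n\to\infty$, with constants depending on $f$. If moreover $f\in\mathcal F_4$, then $\|x_n-f\|_\infty\asymp n^{-2}$.*

**Proof.** Take $t_0=0$, and use the notation of Section 3 with $k=3$. We have $F\le C(t^2+n^{-2})$. Lemmas 3.1 and 3.3, together with (3.9), give

$$|w|\le Cn,\qquad\int e\le C/n,\qquad|h(t)|\le Cn^{-1}(|t|+n^{-1}).\tag{4.5}$$

In particular, $x(0)\le Cn^{-2}$.

Choose $b\in(0,1)$ with $f\ge ct^2$ on $[-2b,2b]$, and put $\delta=1/(4C_bn)$. Fix $\chi\in C_c^\infty(-1,1)$, real and equal to $1$ on $[-\frac12,\frac12]$, and let

$$U(t)=\int_{-1}^1V(t+\delta s)\chi(s)^2\,ds,\qquad Z(t)=\int_{-1}^1v(t+\delta s)^2\chi(s)^2\,ds.$$

Then $U\in\mathcal T_n$, and integration by parts in (2.1) gives $|U-Z|\le Cn\sqrt Z$.

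For $2\delta\le|t|\le b$, the inequality $v^2\le2w^2+2e/f$ and (4.5) give $Z\le Cn^2$, and hence $|U|\le Cn^2$. By (4.4), the number $M=\max_{|t|\le b}|U|$ satisfies

$$M\le Cn^2+2\delta C_bnM=Cn^2+M/2.$$

So $|U|\le Cn^2$, and therefore $Z\le Cn^2$, on all of $[-b,b]$. For fixed $L\ge1$ and large $n$ it follows that

$$\int_{-L/n}^{L/n}v^2\le C_Ln.\tag{4.6}$$

Since $(\log x)'=2v$, this implies $x(0)\ge c_Lx(L/n)$. By (4.5), $x(L/n)\ge(cL^2-CL)n^{-2}$. Fixing a large $L$ proves the first assertion. The second follows with Theorem 3.7. □

The error caused by a zero need not be confined to a small neighbourhood of it. The next example is a multiple of the spectral density of differenced white noise.

**Proposition 4.3** *For $f(t)=\sin^2(t/2)$ and large $n$, we have $|\hat x_n(n+1)|\asymp n^{-2}$, although $\hat f(n+1)=0$. In particular, $\|x_n-f\|_1\ge cn^{-2}$.*

**Proof.** The upper bound follows from Theorem 3.7. Use the notation of Section 3 with $k=4$, and put

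$$D=\big(v\sin\tfrac t2-\tfrac12\cos\tfrac t2\big)^2,\qquad u=fv-\tfrac12f'=fz+\tfrac12q.$$

Then $fD=u^2\le Cf(e+S)$. Hence $\int D\le C$ by (3.9), and $\int u^2\le C\int FE\le Cn^{-2}$ by Proposition 3.6. Direct calculation gives

$$fV=u'+D+\tfrac12f''-\tfrac14\cos^2\tfrac t2.\tag{4.7}$$

The Fourier coefficient of order $n+1$ on the left is $-\hat V(n)/4$. Therefore $|\hat V(n)|\le C$.

Equation (2.1) implies $x'''=4Vx'+2V'x$. Multiply by $\sin t$ and integrate. Since $h\perp\mathcal T_1$, we get

$$\int V(x'\sin t-x\cos t)=\frac12\int f'''\sin t=-\frac\pi4.$$

Now $f'\sin t-f\cos t=f$, and $\int fV=\int D-\pi/4$ by (4.7). Subtracting, we obtain

$$\int D=-\int V(h'\sin t-h\cos t)=2\pi(n+2)\operatorname{Re}\big(\hat h(n+1)\hat V(-n)\big).\tag{4.8}$$

Finally, $D\ge\frac18\cos^2(t/2)-fv^2$. By (4.6), the integral of $D$ over $|t|\le\epsilon/n$ is at least $(c\epsilon-C\epsilon^2)/n$ for $0<\epsilon\le1$. Thus $\int D\ge c/n$, and (4.8) gives $|\hat h(n+1)|\ge cn^{-2}$. □

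**Theorem 4.4** *For every real $k\ge2$ there are $c_k,C_k>0$ such that, for all large $n$ and all $1\le p\le\infty$,*

$$c_kn^{-\min(k,4)/2}\le\sup_{f\in\mathcal F_k}\|x_n-f\|_p\le C_kn^{-\min(k,4)/2}.$$

*The same holds if the supremum is restricted to even, strictly positive $f$.*

**Proof.** The upper bound is Theorem 3.7. It suffices to prove the lower bound for $p=1$. For $k\le4$ it follows from Theorem 4.1.

For $k>4$, use Proposition 4.3, noting that $f=\sin^2(t/2)$ belongs to every $\mathcal F_k$. To obtain positive examples, fix $n$ and let $f_\epsilon=(1-\epsilon)f+\epsilon\in\mathcal F_k$. The function $(1-\epsilon)x_n+\epsilon$ is feasible for $f_\epsilon$ and has information at most $I(x_n)$. The square roots of the solutions for $f_\epsilon$ are therefore bounded in $H^1(\mathbb T)$. By compactness, lower semicontinuity and uniqueness, these solutions tend uniformly to $x_n$ as $\epsilon\to0$. □

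**Remarks.** 1) The loss in Theorem 4.4 is due to the method, since the data allow more. A de la Vallée Poussin mean of degree at most $n$ uses the same coefficients and has error $\mathcal O(n^{-k})$ on $\mathcal F_k$. So does its positive part, although the latter no longer matches the moments.

2) Theorem 4.4 concerns bounds which are uniform over $\mathcal F_k$. A fixed strictly positive density may be recovered faster, as (1.1) shows for $k>6$. Theorem 4.2 and Proposition 4.3, in contrast, concern fixed densities.

3) Since the lower bounds are attained by even functions, they apply without change to the program on $[-\pi,\pi]$ studied in [12]. For that program our upper bound covers the even densities. We have not treated noisy data or algebraic moments.

## Conclusion

For exact Fourier data on the circle, Fisher best entropy estimates converge uniformly over the nonnegative part of the unit ball of $C^k$, $k\ge2$, at the rate $n^{-\min(k,4)/2}$. This rate cannot be improved in any $L_p$ norm, $1\le p\le\infty$. Below four derivatives it is set by the transfer of error from regions of low density to regions of high density. From four derivatives on, a single nondegenerate zero fixes the uniform error at order $n^{-2}$.
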